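\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Minimax Risk of Hurst Estimation from Two-Scale Histograms,\\ with and without Gr\"unwald--Letnikov Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distribution-based estimators of the Hurst exponent $H$ compare the empirical laws of the increments of one trajectory at two scales, possibly after a Gr\"unwald--Letnikov (GL) filter of order $\alpha\ge0$. This paper determines how accurate any such comparison can be when the two laws are recorded as histograms. We consider $n$ increments of a fractional Brownian motion with unknown variance, two fixed scales, the untruncated filter, and a mesh between $n^{-\eta}$ and $1/\log n$ for a small $\eta>0$. We compute the exact local asymptotic minimax risk over all functions of the two histograms. If $H-\alpha<3/4$, the rate is $\sqrt n$ and the log-ratio of second moments is optimal. If $H-\alpha>3/4$ and $H-\alpha\notin\{5/6,7/8,9/10,\dots\}$, the rate is $n^{2-2(H-\alpha)}$. The constant is then proportional to the mean conditional variance of a Rosenblatt variable given finitely many limiting sample cumulants, and above $5/6$ the sample skewness strictly lowers it. In this setting, $1/4$ is the least filter order that gives the rate $\sqrt n$ for every $H$. Two examples show that neither the number of scales nor the lower bound on the mesh can be left unrestricted.
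\end{abstract}

\textbf{Keywords:} Hurst exponent; Minimax lower bound; Empirical process; Rosenblatt distribution; Gr\"unwald--Letnikov derivative

\section{Introduction}

The increments of a fractional Brownian motion (fBm) at two different lags have the same distribution up to a factor determined by the Hurst exponent $H$. Bianchi \cite{Bi} turned this property into an estimator by minimizing the Kolmogorov--Smirnov (KS) distance between the rescaled empirical distributions; see also \cite{AB}. The method discards the time order of the data. With the ordered data, $H$ can be estimated at rate $\sqrt n$ even under long-range dependence, by likelihood methods \cite{Da} or by generalized quadratic variations \cite{IL,Co}.

Long memory slows down the distributional comparison. Angelini \cite{A1} proposed to apply a Gr\"unwald--Letnikov (GL) filter of order $\alpha$ first, and obtained the rate $\sqrt n$ when $H-\alpha<1/2$. The revised version \cite{A2} adopts $\alpha=1/2$ as its default for persistent data and also analyzes the unfiltered KS estimator. Its rate is $n^{(2-H)/3}$ for $1/2<H<4/5$, and $n^{2-2H}$, with a Rosenblatt limit, for $H>4/5$ \cite[Proposition 4.10]{A2}. The rate $n^{2-2H}$ is familiar for $H>3/4$ from the sample variance \cite{Ho} and from robust scale estimators \cite{LL}.

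These results concern particular statistics. They do not say whether the loss comes from the statistic or from the empirical distributions themselves. A limit theorem for the empirical process cannot decide this, because the information might sit in lower-order terms. Proposition~\ref{prop:examples} shows that this does happen: two empirical distributions known to very high precision reveal the whole trajectory, up to time reversal.

We therefore record the two empirical distributions on a grid and allow every measurable function of the resulting histograms. The variance of the fBm is unknown, the scales are fixed, the filter is untruncated, and the mesh lies between $n^{-\eta}$ and $1/\log n$ for a small $\eta>0$. Writing $H^*=H-\alpha$, the paper has two aims.
\begin{itemize}
\item \emph{The exact minimax risk.} For $H^*<3/4$, the histograms give no improvement over their second moments (Theorem~\ref{thm:regular}). For $H^*>3/4$ with $1/(2-2H^*)\notin\mathbb N$, the optimal rate is $n^{2-2H^*}$, and the optimal constant is an explicit multiple of
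\[
\E\Var(Z_2\mid K_1,K_3,\dots,K_q),\qquad q=\lfloor 1/(2-2H^*)\rfloor
\]
(Theorem~\ref{thm:strong}). Here $Z_2$ is a Rosenblatt variable and $K_k$ is the limit of the normalized $k$th sample cumulant. One more cumulant enters each time $H^*$ passes one of $5/6,7/8,9/10,\dots$
\item \emph{Consequences for the KS/GL--KS method.} The condition $H-\alpha<1/2$ for root-$n$ estimation can be relaxed to $H-\alpha<3/4$, and no histogram estimator moves this threshold further. For non-exceptional $H>4/5$, the unfiltered KS estimator has the optimal rate. Its efficiency relative to our bound is below $48\%$ and tends to zero as $H\to1$.
\end{itemize}
To our knowledge, these are the first lower bounds for this problem that apply to all estimators in the class.

The proofs build on several known ideas. Expansions of long-memory empirical processes are due to Dehling and Taqqu \cite{DT} and Ho and Hsing \cite{HH}. Upgrading a weak approximation of a lattice variable to total variation, through smoothness under shifts, is the method of R\"ollin and Ross \cite{RR}. Obtaining convergence in variation from finite-dimensional shifts of a Gaussian measure goes back to the stratification method \cite{DLS}; see also \cite{ABP,NP}. Least favourable submodels are due to Stein \cite{St}. The main new step is a simulation of both histograms, accurate in total variation and including the tail cells, from an experiment whose risk can be computed.

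Section~\ref{sec:prelim} states the problem. Section~\ref{sec:main} proves the two theorems, Section~\ref{sec:cons} draws their consequences, and Section~\ref{sec:concl} concludes. Three preliminary lemmas are proved in the Appendix.

\section{Preliminaries and problem statement}\label{sec:prelim}

Let $B=\sigma B^H$, where $B^H$ is a standard two-sided fBm and $\theta=(H,\sigma)\in(0,1)\times(0,\infty)$ is unknown. Fix $\alpha\ge0$ and integers $1\le a<b$. With $L$ the lag operator, put
\[
X^{(p)}_t=p^{-1-\alpha}(1-L^p)^\alpha(B_t-B_{t-p}),\qquad p\in\{a,b\},\quad t=1,\dots,n.
\]
Up to a known factor, these are the pooled GL-filtered crossed samples of \cite{A1}, with unit step. As in the limit theorem of \cite{A1}, the filter is not truncated. For integer $\alpha$, including the unfiltered case $\alpha=0$, it has finite length.

With $\mathcal W$ a Hermitian Gaussian white noise and $C_H=\sin(\pi H)\Gamma(2H+1)/(2\pi)$, we have
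\begin{equation}\label{eq:spec}
X^{(p)}_t=\int_{-\pi}^{\pi}e^{it\lambda}A_{p,\theta}(\lambda)\,\mathcal W(d\lambda),\qquad
A_{p,\theta}(\lambda)=\sigma\Big(\frac{1-e^{-ip\lambda}}{p}\Big)^{1+\alpha}\Big(C_H\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2H-1}\Big)^{1/2}.
\end{equation}
The functions $A_{a,\theta},A_{b,\theta}$ are smooth on the circle outside the finite set $\mathcal Z$ of zeros of $(1-e^{-ia\lambda})(1-e^{-ib\lambda})$. By self-similarity, $v_p=\Var X^{(p)}_t$ is proportional to $p^{2H-2-2\alpha}$. Hence
\begin{equation}\label{eq:H}
H=1+\alpha+\frac{\log(v_b/v_a)}{2\Lambda},\qquad \Lambda=\log(b/a),
\end{equation}
and $(v_a,v_b)$ is a smooth reparametrization of $\theta$.

\subsection{Problem statement}

The statistician observes only the counts
\[
T_n(p,x)=\#\{1\le t\le n:\ X^{(p)}_t\le x\},\qquad p\in\{a,b\},\quad x\in\delta_n\mathbb Z,
\]
or equivalently the two histograms with mesh $\delta_n$. The theorems assume that, for large $n$,
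\begin{equation}\label{eq:mesh}
n^{-\eta}\le\delta_n\le1/\log n .
\end{equation}

\begin{definition}
Fix $\theta_0=(H_0,\sigma_0)$ and $r_n\to\infty$, and let
\[
\mathcal R_n(M)=\inf_{\widehat H}\ \sup_{|\theta-\theta_0|\le M/r_n}r_n^2\,\E_\theta(\widehat H-H)^2,
\]
where the infimum is over all measurable functions of $T_n$. The \emph{local minimax risk at rate $r_n$} equals $V$ if $\liminf_n\mathcal R_n(M)$ and $\limsup_n\mathcal R_n(M)$ both tend to $V$ as $M\to\infty$.
\end{definition}

\begin{remark}[Two reductions]\label{rem:red}
(U) Suppose that, along every sequence $\theta_n=\theta_0+O(1/r_n)$, an estimator satisfies $r_n(\widehat H-H_n)=\xi_n+o_P(1)$ with $\limsup\E\xi_n^2\le V$. Then $\limsup_n\mathcal R_n(M)\le V$. Indeed, projecting $\widehat H$ on $[H_0-M/r_n,H_0+M/r_n]$ reduces the loss and makes it bounded.

(L) Suppose that $\theta_h=\theta_0+O(1/r_n)$ and $r_n(H_h-H_0)\to\beta'h$, uniformly in $|h|\le M$, with $\beta'\ne0$. Suppose also that, for each $h$, the law of $T_n$ under $\theta_h$ is within $o(1)$ in total variation of a randomization of another observation $O^h_n$, and that the randomization does not depend on $h$. Then, for every prior on $[-M,M]$,
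\[
\lim_{M'\to\infty}\liminf_n\mathcal R_n(M')\ge\beta'^2\liminf_n\,(\text{quadratic Bayes risk for $h$ given }O_n^h).
\]
To see this, estimate $h$ by the projection of $r_n(\widehat H-H_0)/\beta'$ on $[-M,M]$. Its loss is bounded, so the total variation error changes its Bayes risk by $o(1)$.
\end{remark}

\subsection{Notation and preliminary lemmas}

From now on $H^*=H_0-\alpha$, $d=1-H^*$ and $v_p^0=v_p(\theta_0)$. We put
\[
q=\max\{1,\lfloor1/(2d)\rfloor\},\qquad\text{and fix $\gamma$ with}\quad\frac1{q+1}<\gamma<\min\{2d,1\}.
\]
The letter $c$ denotes positive exponents that may change from line to line. They depend only on $(\theta_0,\alpha,a,b)$ and on exponents in the hypotheses. Constants $C$ may also depend on other fixed objects. We write $u\lesssim w$ if $u\le C(\log n)^Cw$ for large $n$, and $\langle t\rangle=1+|t|$.

Let $\Phi_v$ be the $\mathcal N(0,v)$ distribution function and $\phi_p=\Phi'_{v_p^0}$. If $|x|\le\log n$, $x'=x+O(n^{-c})$ and $v=v^0_p+O(n^{-c})$, then
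\begin{equation}\label{eq:dens}
\Phi_v'(x')\asymp\phi_p(x),\qquad|\Phi_v^{(k)}(x')|\lesssim\phi_p(x)\ \ (k\ge1),\qquad\Phi_v(x')(1-\Phi_v(x'))\le C\phi_p(x).
\end{equation}
For real $v$, define the Hermite polynomials by $e^{zx-vz^2/2}=\sum_kHe_k(x;v)z^k/k!$. Define $R_{x,v}$ by
\begin{equation}\label{eq:herm}
\ind_{\{z\le x\}}=\sum_{k=0}^qJ_k(x,v)He_k(z;v)+R_{x,v}(z),\qquad J_k(x,v)=\frac{(-1)^k}{k!}\Phi_v^{(k)}(x).
\end{equation}
Under $\mathcal N(0,v)$, the remainder $R_{x,v}$ has Hermite rank greater than $q$. If $X,X'$ are centered and jointly Gaussian with variances $v,v'$, then
\[
\E[He_j(X;v)He_k(X';v')]=\ind_{\{j=k\}}k!\Cov(X,X')^k.
\]
Consequently, for $f,g$ of rank greater than $q$,
\begin{equation}\label{eq:rank}
|\E f(X)g(X')|\le|\operatorname{Corr}(X,X')|^{q+1}\|f(X)\|_2\|g(X')\|_2 .
\end{equation}

A pair $(X^{(a)},X^{(b)})$ is \emph{admissible} if it is given by \eqref{eq:spec} with $A_{p,\theta}\chi$ in place of $A_{p,\theta}$. Here $\theta$ lies in a small neighbourhood of $\theta_0$, and $\chi$ is real, even, smooth and periodic, with $|\chi^{(j)}(\lambda)|\le C|\lambda|^{-j}$ for $j\le2$ and $|\lambda|\le\pi$. Both $\theta$ and $\chi$ may depend on $n$. For an admissible pair with variances $v_a,v_b$, set
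\[
\Delta_{k,t}(X)=He_k(X^{(b)}_t;v_b)-He_k(X^{(a)}_t;v_a).
\]

\begin{lemma}[Covariance bounds]\label{lem:cov}
If $X,X'$ are admissible and driven by the same noise, then for $k\ge1$
\[
|\Cov(X^{(p)}_t,X'^{(p')}_0)|\le C\langle t\rangle^{-\gamma},\qquad|\Cov(\Delta_{k,t}(X),\Delta_{k,0}(X'))|\le C\langle t\rangle^{-1-\gamma}.
\]
\end{lemma}

Let $m_k^{(p)}=n^{-1}\sum_t(X_t^{(p)})^k$. With $\mathsf b_k$ the Bernoulli polynomials, the Sheppard-corrected moments
\[
\widehat m_k^{(p)}=\frac1n\sum_{t=1}^n\delta_n^k\,\mathsf b_k(\lceil X_t^{(p)}/\delta_n\rceil)
\]
are functions of $T_n$.

\begin{lemma}[Recovery of moments]\label{lem:shep}
If $\delta_n\le1/\log n$, then $\|\widehat m_k^{(p)}-m_k^{(p)}\|_2=o(n^{-1/2})$ for each $k$, uniformly for $\theta$ near $\theta_0$.
\end{lemma}

Our basic estimator, set to $1/2$ when it is undefined, is
\[
\widehat H_1=1+\alpha+\frac{\log(\widehat m_2^{(b)}/\widehat m_2^{(a)})}{2\Lambda}.
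\]

We call $H^*>3/4$ \emph{non-exceptional} if $1/(2d)\notin\mathbb N$. Then $q\ge2$ and $2qd<1$. In this case put
\[
\eps=\eps_n=\sigma_0(C_{H_0}/C_{H^*})^{1/2}n^{-d},\qquad A_\infty(u)=C_{H^*}^{1/2}(iu)^{1+\alpha}|u|^{-H_0-1/2}.
\]
We realize all samples from one Hermitian white noise $W$ on $\mathbb R$, by
\begin{equation}\label{eq:resc}
X_t^{(p)}=\int_{|u|\le\pi n}e^{itu/n}n^{-1/2}A_{p,\theta}(u/n)\,W(du).
\end{equation}
For $k\le q$, let $Z_k$ be the multiple Wiener--It\^o integral, with respect to $W$, of
\[
f_k(u_1,\dots,u_k)=\int_0^1e^{is(u_1+\dots+u_k)}ds\ \prod_{j=1}^kA_\infty(u_j).
\]
These are the Hermite variables of \cite{DM,Ta}. Their joint law depends only on $H^*$, $Z_1$ is standard normal, $Z_2$ is a Rosenblatt variable, and
\begin{equation}\label{eq:varZ}
\E Z_k^2=k!\int_0^1\!\!\int_0^1\big(H^*(2H^*-1)|s-t|^{-2d}\big)^kds\,dt .
\end{equation}

\begin{lemma}[Non-central limit under local alternatives]\label{lem:nclt}
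Let $H^*>3/4$ be non-exceptional and $\theta_n=\theta_0+O(n^{-c})$. In the realization \eqref{eq:resc}, for $k\le q$ and $p\in\{a,b\}$,
\[
\frac1{n\eps^k}\sum_{t=1}^nHe_k\big(X_t^{(p)};v_p(\theta_n)\big)\longrightarrow Z_k\quad\text{in }L^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{lem:cov}--\ref{lem:nclt}]
See Appendix~\ref{app}.
\end{proof}

\section{Minimax risk of two-scale histograms}\label{sec:main}

\subsection{From coupling to total variation}

We first show that a small perturbation of the data changes the remainder in \eqref{eq:herm} by much less than the size of the counting noise,
\[
\omega=\omega(p,x)=\sqrt{n\phi_p(x)} .
\]
We use the following implication for centered variables $\xi_1,\dots,\xi_n$ and a weight $w>0$:
\begin{equation}\label{eq:interp}
\E\xi_t^2\lesssim wn^{-c}\ \text{ and }\ |\E\xi_s\xi_t|\lesssim w\langle s-t\rangle^{-1-c}
\quad\Longrightarrow\quad\E\Big(\sum_t\xi_t\Big)^2\lesssim wn^{1-c'}
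\end{equation}
for some $c'=c'(c)>0$. It follows by using the first bound for lags up to $n^{c/2}$ and the second for larger lags.

\begin{lemma}[Stability of the remainder]\label{lem:rem}
Let $X,X'$ be the scale-$p$ components of admissible pairs driven by the same noise. Assume that their variances $v,v'$ are $v_p^0+O(n^{-c})$ and that $\|X_0-X_0'\|_2=O(n^{-c})$. Let $\mu_t$ be deterministic with $\max_t|\mu_t|=O(n^{-c})$. Then, uniformly over $x$ with $\omega(p,x)\ge1$,
\[
\Big\|\sum_{t=1}^n\big[R_{x-\mu_t,v}(X_t)-R_{x,v'}(X'_t)\big]\Big\|_2=O(n^{-c'}\omega)\qquad\text{for some }c'>0.
\]
\end{lemma}

\begin{proof}
The indicators of $\{X_t\le x-\mu_t\}$ and $\{X'_t\le x\}$ can differ only if $|X'_t-x|\le n^{-c/2}$ or $|X_t+\mu_t-X'_t|>n^{-c/2}$. The first event has probability $O(n^{-c/2}\phi_p(x))$. The probability of the second is smaller than every power of $1/n$, while $\phi_p(x)\ge1/n$. By \eqref{eq:dens}, the polynomial parts in \eqref{eq:herm} differ in $L^2$ by $\lesssim n^{-c}\phi_p(x)$. So each summand has variance $\lesssim n^{-c/2}\phi_p(x)$.

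By \eqref{eq:dens}, \eqref{eq:rank} and Lemma~\ref{lem:cov}, the covariance at lag $t$ is at most $C\phi_p(x)\langle t\rangle^{-(q+1)\gamma}$ in modulus. Since $(q+1)\gamma>1$, \eqref{eq:interp} applies.
\end{proof}

Errors of this size cannot be detected from the counts. Given $\kappa>0$, call a grid point $(p,x)$ \emph{central} if $\omega(p,x)\ge n^\kappa$. Let $U$ be an array of independent variables, independent of everything else. It is uniform on $\{0,\dots,\lfloor n^{-\kappa/2}\omega\rfloor\}$ at central points and zero elsewhere. Its law depends on $\theta_0$ but not on the true parameter.

\begin{lemma}[Smoothing of the counts]\label{lem:tv}
Let $\eta=\min\{\kappa/10,\gamma/2\}$ and $n^{-\eta}\le\delta_n\le1$.
\begin{enumerate}
\item[(a)] Under $\theta_n=\theta_0+O(n^{-c})$, we have $\TV(T_n,T_n+U)\to0$.
\item[(b)] Let $X',X''$ be jointly Gaussian arrays with $\max_{p,t}\|X'^{(p)}_t-X''^{(p)}_t\|_2=O(n^{-5\kappa})$, where $X''$ is centered with variances $v_p^0+O(n^{-c})$. Let $T'$ be the counts of $X'$. Let $T''$ be an integer array that equals the counts of $X''$ at non-central points and satisfies $\E|T'-T''|=O(n^{-\kappa}\omega)$ uniformly over central points. Then $\TV(T'+U,T''+U)\to0$.
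\end{enumerate}
\end{lemma}

\begin{proof}
There are $\lesssim n^\eta$ grid points with $|x|\le\log n$, and they include all central points. We also use that a Gaussian variable with variance bounded below lies within distance $z$ of $\delta_n\mathbb Z$ with probability at most $Cz/\delta_n$.

(a) Fix a central point $(p,x)$. We find many independent coin tosses that affect $T_n(p,x)$ and no other count. Put
\[
\ell=\lceil n^\eta\rceil,\qquad\zeta=n^{-4\eta},\qquad S=3\ell\mathbb Z\cap[1,n].
\]
Choose a smooth even $\chi\ge0$, not identically zero, supported away from $\mathcal Z$, and so small that $|\chi A_{p,\theta_n}|\le1$. The functions $g_s=(2\pi)^{-1/2}e^{is\lambda}\chi A_{p,\theta_n}$ satisfy $\sum_s\langle g,g_s\rangle^2\le\|g\|^2$ for Hermitian $g$, by Bessel's inequality. So the quadratic form $\|g\|^2-\zeta^2\sum_{s\in S}\langle g,g_s\rangle^2$ is nonnegative. We may therefore write
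\[
X^{(p')}_t=X^{\circ(p')}_t+\zeta\sum_{s\in S}u_{p'}(t-s)\xi_s,\qquad
u_{p'}(t)=\frac1{\sqrt{2\pi}}\int_{-\pi}^\pi e^{it\lambda}A_{p',\theta_n}\overline{A_{p,\theta_n}}\,\chi\,d\lambda,
\]
where $X^\circ$ is centered Gaussian and the $\xi_s$ are i.i.d.\ standard normal and independent of $X^\circ$. Uniformly in $n$, $u_{p'}$ decays faster than every power, and $u_p(0)\asymp1$.

The covariances of $X^\circ$ and $X$ differ by $O(\zeta^2\langle t-t'\rangle^{-2})$. Hence the correlations of $X^\circ$ are $O(\langle t-t'\rangle^{-\gamma})$. For distinct coordinates they are also bounded away from $\pm1$, since no two of the functions $e^{it\lambda}A_{p',\theta_0}$ are proportional.

Clip each $\xi_s$ to $[-\log n,\log n]$, and then replace $u_{p'}(t)$ by zero for $|t|>\ell$. The second operation moves each observation by at most $n^{-10}$. Together they change $T_n$ with probability $O(n^{-8})$, so we may work with the modified array. Now $\xi_s$ moves only the observations with $|t-s|\le\ell$, each by at most $C_1\zeta\log n$, and these blocks are disjoint.

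Call $s\in S$ a \emph{candidate} if $|X_s^{\circ(p)}-x|\le\zeta$. Call it \emph{good} if, in addition, no other coordinate $X_t^{\circ(p')}$ with $|t-s|\le\ell$ lies within $C_1\zeta\log n$ of the grid. By \eqref{eq:dens}, the number $N$ of candidates has mean $\bar N\asymp\omega^2n^{-5\eta}$.

For distinct $s,s'\in S$, the joint density of $(X_s^{\circ(p)},X_{s'}^{\circ(p)})$ on $[x-\zeta,x+\zeta]^2$ is the product of the marginal densities times $1+O(|s-s'|^{-\gamma}\log^2n)$. Thus $\Var N\lesssim\bar N+\bar N^2n^{-\gamma}$. Given $X_s^{\circ(p)}$, every other coordinate has variance bounded below. So the expected number of candidates that are not good is $\lesssim\bar N\ell\zeta/\delta_n\lesssim\bar Nn^{-2\eta}$. By the Chebyshev and Markov inequalities, there are at least $\bar N/4$ good sites outside an event of probability
\[
\lesssim n^{5\eta-2\kappa}+n^{-\gamma}+n^{-2\eta}\lesssim n^{-2\eta}.
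\]

Condition on $X^\circ$ and on the $\xi_s$ at sites that are not good. Since $\zeta\log n=o(\delta_n)$, all counts except $T_n(p,x)$ are now fixed. The count $T_n(p,x)$ is a constant plus one independent Bernoulli variable for each good site, with parameters bounded away from $0$ and $1$. A sum $\Sigma$ of $j$ such variables satisfies $\TV(\Sigma,\Sigma+1)\le Cj^{-1/2}$ \cite[Corollary 1.6]{MR}. Hence adding any integer $0\le k\le n^{-\kappa/2}\omega$ to this one count changes the law of the whole array, in total variation, by
\[
\lesssim n^{-2\eta}+k\bar N^{-1/2}\lesssim n^{-2\eta}+n^{(5\eta-\kappa)/2}\lesssim n^{-2\eta}.
\]
Total variation is invariant under translations. Summing over the central points gives $\TV(T_n,T_n+U)\lesssim n^{-\eta}$.

(b) With probability tending to one, all coordinates satisfy $|X'-X''|\le n^{-4\kappa}$ and $|X''|\le\log n-1$. The expected number of coordinates of $X''$ within $n^{-4\kappa}$ of a non-central point of their scale in $[-\log n,\log n]$ is $\lesssim n^{\eta+2\kappa-4\kappa}\to0$. So $T'$ and $T''$ agree at all non-central points with probability tending to one.

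Shifting a uniform law on $j$ consecutive integers by $k$ costs at most $|k|/j$ in total variation. The central points therefore contribute $\lesssim n^{\eta-\kappa/2}\to0$.
\end{proof}

\subsection{The regime $H-\alpha<3/4$}

Let $s_p=|A_{p,\theta_0}|^2/v_p^0$. It is square integrable when $H^*<3/4$.

\begin{theorem}[Second moments are optimal]\label{thm:regular}
Let $H^*<3/4$. There is $\eta=\eta(\theta_0,\alpha,a,b)>0$ such that, under \eqref{eq:mesh}, the local minimax risk at rate $\sqrt n$ equals
\[
V_1=\frac{\pi}{\Lambda^2}\int_{-\pi}^\pi(s_b-s_a)^2\,d\lambda .
\]
It is attained by $\widehat H_1$, projected as in Remark~\ref{rem:red}.
\end{theorem}

\begin{proof}
Here $q=1$ and $\gamma>1/2$.

\emph{Upper bound.} Along $\theta_n=\theta_0+O(n^{-1/2})$, Lemmas~\ref{lem:cov} and~\ref{lem:shep} give
\begin{equation}\label{eq:lin}
\widehat H_1-H_n=\frac1{2\Lambda}\Big(\frac{m_2^{(b)}}{v_b}-\frac{m_2^{(a)}}{v_a}\Big)+o_P(1/r_n),
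\end{equation}
with $r_n=\sqrt n$. Let $\rho_{pp'}$ be the correlation functions at $\theta_0$. By dominated convergence, $n$ times the variance of the centered leading term tends to
\[
\frac1{2\Lambda^2}\sum_{t\in\mathbb Z}(\rho_{bb}^2-\rho_{ab}^2-\rho_{ba}^2+\rho_{aa}^2)(t).
\]
This equals $V_1$ by Parseval's identity, and (U) applies.

\emph{A comparison family.} Let $w$ be real, even, smooth, periodic and supported away from $\mathcal Z$, with $\beta_w=\Lambda^{-1}\int(s_b-s_a)w\ne0$. For $|h|\le M$, let $\widetilde X^h$ have transfer functions $A_{p,\theta_0}(1+hw/\sqrt n)$. Let $\theta_h$ be the fBm parameter with the same two variances as $\widetilde X^h$, and let $X^h$ be the corresponding sample, driven by the same noise. Then $\theta_h=\theta_0+O(n^{-1/2})$, and $\sqrt n(H_h-H_0)\to\beta_wh$ by \eqref{eq:H}.

By the mean value theorem, the squared difference of the two transfer functions is at most $Cn^{-1}|\lambda|^{\gamma-1}$. Thus, at each scale,
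\[
\|X^h_0-\widetilde X^h_0\|_2^2\le\frac Cn,\qquad
\Big\|\sum_t(X^h_t-\widetilde X^h_t)\Big\|_2^2\le\frac Cn\int_{-\pi}^\pi\min(n^2,\lambda^{-2})|\lambda|^{\gamma-1}d\lambda\le Cn^{1-\gamma}.
\]
Expand the counts $T^h$ and $\widetilde T^h$ by \eqref{eq:herm}. The constant terms cancel because the variances agree. The last display controls the linear terms, and Lemma~\ref{lem:rem} controls the remainders. So $\|T^h-\widetilde T^h\|_2=O(n^{-c}\omega)$ wherever $\omega\ge1$, with $c$ independent of $w$ and $M$. For small enough $\kappa$, which fixes $\eta$, Lemma~\ref{lem:tv} gives
\[
\TV(T^h,\widetilde T^h+U)\to0 .
\]

\emph{Information in the comparison family.} The variables $e_j=(2\pi)^{-1/2}\int e^{ij\lambda}\mathcal W(d\lambda)$ are i.i.d.\ standard normal. Let $\mathsf A_p$ and $\mathsf w$ be the convolution operators with symbols $\sqrt{2\pi}A_{p,\theta_0}$ and $w$. Then $\widetilde X^{h(p)}=\mathsf A_p(I+hn^{-1/2}\mathsf w)e$. Let $\Pi$ be the projection on the coordinates in $[-\sqrt n,n+\sqrt n]$, and put
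\[
D=n^{-1/2}\mathsf w\Pi,\qquad O_n^h=(I+hD)e .
\]
Since $A_{p,\theta_0}w$ is smooth, $\mathsf A_pO_n^h$ and $\widetilde X^{h(p)}$ differ by $O(n^{-10})$ in $L^2$ at times $1,\dots,n$. They therefore have the same counts with probability tending to one. So (L) applies to $O_n^h$.

The operator $D$ has finite rank, so $O_n^h$ is a finite-dimensional centered Gaussian family together with independent noise that does not involve $h$. Moreover $\|D\|_{\rm op}\to0$ and $\|D\|_{\rm HS}^2\to(2\pi)^{-1}\int w^2$. With $G=(I+hD)^{-1}D$, the Fisher information is
\[
\tfrac12\|G+G^{\top}\|_{\rm HS}^2\le2\|G\|_{\rm HS}^2=\frac1\pi\int w^2+o(1),
\]
uniformly in $|h|\le M$. The van Trees inequality \cite{GL} bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The prior $M^{-1}\cos^2(\pi h/2M)$ has information $\pi^2/M^2$. Hence (L) gives the lower bound
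\[
\frac{\beta_w^2}{\pi^{-1}\int w^2+\pi^2/M^2}.
\]
Let $M\to\infty$, and then let $w\to s_b-s_a$ in $L^2$. The bound tends to $V_1$.
\end{proof}

\subsection{The regime $H-\alpha>3/4$}

Define $K_1,\dots,K_q$ by the identity of formal series
\[
\sum_{k=1}^qK_k\frac{z^k}{k!}=\log\Big(1+\sum_{k=1}^qZ_k\frac{z^k}{k!}\Big)\pmod{z^{q+1}}.
\]
Thus $K_1=Z_1$, $K_2=Z_2-Z_1^2$ and $K_3=Z_3-3Z_1Z_2+2Z_1^3$. Put
\[
\mathbf K=(K_k)_{1\le k\le q,\ k\ne2},\qquad\mathcal V(H^*)=\E\Var(Z_2\mid\mathbf K),\qquad\beta=\frac{1/v_b^0-1/v_a^0}{2\Lambda}>0.
\]
Proposition~\ref{prop:const} below shows that $\mathcal V(H^*)>0$.

\begin{theorem}[Exact risk under strong memory]\label{thm:strong}
Let $H^*>3/4$ be non-exceptional. There is $\eta=\eta(\theta_0,\alpha,a,b)>0$ such that, under \eqref{eq:mesh}, the local minimax risk at rate $r_n=\eps_n^{-2}\asymp n^{2-2H^*}$ equals $\beta^2\mathcal V(H^*)$.
\end{theorem}

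For $\alpha=0$, the corresponding mean squared error is
\[
\eps_n^4\beta^2\mathcal V(H_0)=\Big(\frac{b^{2-2H_0}-a^{2-2H_0}}{2\log(b/a)}\Big)^2\mathcal V(H_0)\,n^{4H_0-4}.
\]

\begin{proof}
We use the realization \eqref{eq:resc}.

\emph{Upper bound.} Let $\theta_n=\theta_0+O(\eps^2)$. By Lemmas~\ref{lem:shep} and~\ref{lem:nclt}, \eqref{eq:lin} holds with $r_n=\eps^{-2}$, and $\eps^{-2}(\widehat H_1-H_n)\to\beta Z_2$ in probability. The empirical moment generating function at scale $a$ is
\[
e^{v_az^2/2}\sum_{k\ge0}\frac{z^k}{k!}\,\frac1n\sum_tHe_k(X_t^{(a)};v_a).
\]
So for $k\le q$, $k\ne2$, the $k$th sample cumulant divided by $\eps^k$ tends to $K_k$. Since $n^{-1/2}=o(\eps^q)$, the same holds for the cumulants computed from the $\widehat m_k^{(a)}$. Call this normalized vector $\widehat{\mathbf K}$. For bounded continuous $F$, the estimator
\[
\widehat H_2=\widehat H_1-\beta\eps^2F(\widehat{\mathbf K})
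\]
has normalized error tending to $\beta(Z_2-F(\mathbf K))$. Apply (U), and let $F(\mathbf K)$ approach $\E[Z_2\mid\mathbf K]$ in $L^2$.

\emph{Lower bound.} For $|h|\le M$, let $\theta_h$ be the parameter with
\[
v_p=v_p^0+h\eps^2,\qquad p\in\{a,b\}.
\]
By \eqref{eq:H}, $\eps^{-2}(H_h-H_0)\to\beta h$. Write $X^h$ and $T^h$ for the sample and its counts, and put
\[
Q^h_{n,k}=\frac1{n\eps^k}\sum_tHe_k(X^{h(a)}_t;v_a^0),\qquad k=1,\dots,q.
\]
By Lemma~\ref{lem:nclt} and the generating function of the $He_k$, $Q_n^h\to Q^h$ in $L^2$, where
\[
1+\sum_kQ_k^h\frac{z^k}{k!}=e^{hz^2/2}\Big(1+\sum_kZ_k\frac{z^k}{k!}\Big)\pmod{z^{q+1}}.
\]
Observing $Q^h$ is thus equivalent to observing $(\mathbf K,K_2+h)$. We show that $T^h$ can be simulated from $Q^h$.

\emph{Step 1: shifts and a reference sample.} Take a smooth $\psi\ge0$, not identically zero, supported in $(0,1/q)$. For $j\le q$, write $\psi_j(s)=\psi(s-(j-1)/q)=\int e^{isu}\check\psi_j(u)du$. The functions $\check\psi_j/A_\infty$ are Hermitian and square integrable. For $y\in\mathbb R^q$ with $|y|\le1$, let
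\[
W^y(du)=W(du)+\sum_jy_j\frac{\check\psi_j(u)}{A_\infty(u)}\,du .
\]
By the Cameron--Martin theorem, the laws of $W^y$ and $W$ are equivalent, and
\begin{equation}\label{eq:CM}
\TV(W^y,W)\le C|y| .
\end{equation}
A superscript $y$ means evaluation at $W^y$. Thus $X^{h,y(p)}_t=X_t^{h(p)}+\mu_t^{(p)}$ with deterministic $\mu_t^{(p)}$. With $d_h=1+\alpha-H_h$, we have $|A_{p,\theta_h}|\le C|\lambda|^{d_h-1/2}$, $|A_{b,\theta_h}-A_{a,\theta_h}|\le C|\lambda|^{d_h+1/2}$ and $n^{-d_h}\asymp\eps$. Since the $\check\psi_j$ decay rapidly,
\begin{equation}\label{eq:mu}
|\mu_t^{(p)}|\le C\eps,\qquad|\mu_t^{(b)}-\mu_t^{(a)}|\le C\eps/n .
\end{equation}

Let $\chi$ be smooth and even, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Let $X^\sharp$ be the admissible pair with transfer functions $A_{p,\theta_0}(\lambda)\chi(\sqrt n\lambda)$, driven by the unshifted noise, and let $v_p^\sharp$ be its variances. It does not depend on $h$ or $y$, and it is a function of $W$ on $\{|u|>\sqrt n\}$. Also $\|X_0^{h(p)}-X_0^{\sharp(p)}\|_2=O(n^{-c})$.

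\emph{Step 2: expansion of the counts.} For $Q\in\mathbb R^q$, define
\[
\Xi(Q;p,x)=n\Phi_{v_p^0}(x)+\sum_{k=1}^qJ_k(x,v_p^0)\Big[n\eps^kQ_k+\ind_{\{p=b\}}\sum_t\Delta_{k,t}(X^\sharp)\Big]+\sum_tR_{x,v_p^\sharp}(X_t^{\sharp(p)}).
\]
We claim that, uniformly over points with $\omega\ge1$,
\begin{equation}\label{eq:claim}
\|T^{h,y}(p,x)-\Xi(Q_n^{h,y};p,x)\|_2=O(n^{-c}\omega).
\end{equation}
Expand $T^{h,y}(p,x)$ by \eqref{eq:herm} with the variance $v_p^0$. We treat the remainder and the polynomial terms in turn.

For the remainder, drop the index $p$. The function $z\mapsto R_{x,v^0}(z+\mu_t)$ differs from $\ind_{\{z\le x-\mu_t\}}$ by a polynomial of degree at most $q$. Its Hermite expansion under $\mathcal N(0,v)$ is therefore
\[
R_{x,v^0}(z+\mu_t)=R_{x-\mu_t,v}(z)+\sum_{k=0}^q\frac{\partial_\mu^k\Psi(\mu_t,v)}{k!}He_k(z;v),
\]
where
\[
\Psi(\mu,v)=\E R_{x,v^0}(\mathcal N(\mu,v))=\Phi_v(x-\mu)-\sum_{k=0}^qJ_k(x,v^0)He_k(\mu;v^0-v).
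\]
By Lemma~\ref{lem:rem}, $\sum_tR_{x-\mu_t,v}(X_t^h)$ is within $O(n^{-c}\omega)$ of the last sum in $\Xi$.

Next, $\partial_\mu^k\Psi(0,v^0)=0$ for $k\le q$, and $\partial_v\Psi=\frac12\partial_\mu^2\Psi$. Hence $\partial_\mu^k\partial_v^j\Psi(0,v^0)=0$ whenever $k+2j\le q$. By \eqref{eq:dens}, each derivative of $\Psi$ of positive order is $\lesssim\phi_p(x)$ in the range considered. Since $\mu_t=O(\eps)$ and $v-v^0=O(\eps^2)$, Taylor's formula gives
\[
|\partial_\mu^k\Psi(\mu_t,v)|\lesssim\eps^{q+1-k}\phi_p(x),\qquad0\le k\le q.
\]
We have $q\gamma<1$ and $\eps\le Cn^{-\gamma/2}$. By Lemma~\ref{lem:cov}, the sum over $t$ of the $k$th correction has $L^2$ norm
\[
\lesssim\eps^{q+1-k}\phi_p(x)\,n^{1-k\gamma/2}\lesssim\phi_p(x)\,n^{1-(q+1)\gamma/2}=O(n^{-c}\omega).
\]

For $p=a$, the polynomial terms are exactly those in $\Xi$. For $p=b$, we must compare $\sum_t\Delta_{k,t}(X^\sharp)$ with
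\[
\sum_t\big[He_k(X_t^{h(b)}+\mu_t^{(b)};v_b^0)-He_k(X_t^{h(a)}+\mu_t^{(a)};v_a^0)\big].
\]
By \eqref{eq:mu}, replacing $\mu^{(b)}$ by $\mu^{(a)}$ changes this sum by $O(\eps)$ in $L^2$. The difference $v_p^0-v_p=-h\eps^2$ is the same at both scales. The generating function therefore turns the sum into
\[
\sum_{j=1}^k\binom kj\sum_tHe_{k-j}(\mu_t^{(a)};-h\eps^2)\,\Delta_{j,t}(X^h).
\]
By Lemma~\ref{lem:cov}, the terms with $j<k$ are $O(\eps\sqrt n)$ in $L^2$. For $j=k$, the variables $\Delta_{k,t}(X^h)-\Delta_{k,t}(X^\sharp)$ have variance $O(n^{-c})$ and covariances $O(\langle t\rangle^{-1-\gamma})$. Their sum is $O(n^{1/2-c})$ in $L^2$, by \eqref{eq:interp}. Multiplying by $|J_k(x,v_b^0)|\lesssim\phi_b(x)$ proves \eqref{eq:claim}.

Let $\Xi_n(Q,X^\sharp)$ be the array equal to $\lfloor\Xi(Q;p,x)\rfloor$ at central points and to the counts of $X^\sharp$ elsewhere. The map $\Xi_n$ does not depend on $h$. Choose $\kappa$ so small that Lemma~\ref{lem:tv}(b) applies with $X'=X^{h,y}$ and $X''=X^\sharp$. This fixes $\eta$, independently of $M$. Let $Y$ be independent of everything else and uniform on the ball of radius $\varrho\le1$ in $\mathbb R^q$. Combining Lemma~\ref{lem:tv}(a), \eqref{eq:CM} and Lemma~\ref{lem:tv}(b), and integrating over $y$, we get
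\begin{equation}\label{eq:step2}
\limsup_n\TV\big(T^h,\ \Xi_n(Q_n^{h,Y},X^\sharp)+U\big)\le C\varrho .
\end{equation}

\emph{Step 3: passage to the limit in total variation.} We use the following fact (see also \cite{ABP}). Let $P_n,P:\mathbb R^q\to\mathbb R^q$ be polynomial maps of bounded degree, with $P_n\to P$ coefficientwise and $\det P'\not\equiv0$. Then $P(Y)$ has a density and
\begin{equation}\label{eq:poly}
\TV(P_n(Y),P(Y))\to0 .
\end{equation}
Indeed, $\det P'\ne0$ almost everywhere. So, up to a set of arbitrarily small measure, the ball is a finite disjoint union of cubes on which $P$, and $P_n$ for large $n$, are diffeomorphisms. For each cube, the densities given by the change of variables converge almost everywhere, and Scheff\'e's lemma applies.

The maps $y\mapsto Q_n^{h,y}$ and $y\mapsto Q^{h,y}$ are polynomials with random coefficients, and their $k$th components have degree at most $k$. For each $y$, $Q_n^{h,y}\to Q^{h,y}$ in probability, because the laws of $W^y$ and $W$ are equivalent. Interpolating at finitely many points shows that the coefficients converge in probability. The part of $Q_k^{h,y}$ of degree $k$ is deterministic and equals
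\[
\int_0^1\Big(\sum_jy_j\psi_j(s)\Big)^kds=\Big(\int\psi^k\Big)\sum_{j=1}^qy_j^k .
\]
So the top-degree part of the Jacobian determinant of $y\mapsto Q^{h,y}$ is a nonzero multiple of the Vandermonde determinant, whatever the random coefficients are.

Let $\bar Q_n^{h,y}$ be the polynomial obtained from $Q^{h,y}$ by replacing each coefficient with its conditional expectation given $W$ on $\{|u|\le\sqrt n\}$. Its coefficients converge to those of $Q^{h,y}$ by the martingale convergence theorem. Apply \eqref{eq:poly} conditionally on $W$, along almost surely convergent subsequences. This gives
\[
\TV\big((Q_n^{h,Y},W),(\bar Q_n^{h,Y},W)\big)\to0,\qquad\TV(\bar Q_n^{h,Y},Q^{h,Y})\to0 .
\]
Now $\bar Q_n^{h,Y}$ is independent of $X^\sharp$, and $\TV(Q^{h,Y},Q^h)\le C\varrho$ by \eqref{eq:CM}. Insert these facts in \eqref{eq:step2} and let $\varrho\to0$. With $\widetilde X^\sharp$ an independent copy of $X^\sharp$, we obtain
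\[
\TV\big(T^h,\ \Xi_n(Q^h,\widetilde X^\sharp)+U\big)\to0 .
\]
So (L) applies to the observation $(\mathbf K,K_2+h)$.

\emph{Step 4: the limiting problem.} This is a location problem, for which the argument is classical \cite{GS}. Let $h=M\upsilon$ with $\upsilon$ uniform on $(-1,1)$. Given $\mathbf K$ and $K_2+h=z$, the posterior law of $K_2$ is its conditional law given $\mathbf K$, restricted to $[z-M,z+M]$. This interval increases to $\mathbb R$ almost surely as $M\to\infty$. By Fatou's lemma, the lower limit of the Bayes risk is at least $\E\Var(K_2\mid\mathbf K)$. This equals $\mathcal V(H^*)$, because $Z_2=K_2+K_1^2$.
\end{proof}

\begin{proposition}[The optimal constant]\label{prop:const}
For non-exceptional $H^*>3/4$,
\[
0<\mathcal V(H^*)\le\E\Var(Z_2\mid Z_1)\le\frac{(1-H^*)^2(2H^*+3)}{(H^*)^2(2H^*-1)}\,\Var Z_2 .
\]
The second inequality is an equality if $H^*<5/6$ and is strict if $H^*>5/6$.
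\end{proposition}

\begin{proof}
By Step 3, $Q^{0,Y}$ has a density and tends to $Q^0=(Z_1,\dots,Z_q)$ in total variation as $\varrho\to0$. So $(Z_1,\dots,Z_q)$, and hence $(K_1,\dots,K_q)$, has a density. Thus $K_2$ is not a function of $\mathbf K$, and $\mathcal V>0$. The second inequality holds because $K_1=Z_1$. It is an equality if $q=2$.

Since $Z_2$ lies in the second chaos, $\E[Z_2\mid Z_1]=\tau(Z_1^2-1)$, where
\[
\tau=\tfrac12\E[Z_2Z_1^2]=\int_0^1\Big(\int_0^1H^*(2H^*-1)|s-t|^{-2d}dt\Big)^2ds\ge(\E Z_1^2)^2=1 .
\]
Hence $\E\Var(Z_2\mid Z_1)\le\Var Z_2-2$. By \eqref{eq:varZ}, $\Var Z_2=2(H^*)^2(2H^*-1)/(4H^*-3)$, which gives the third inequality.

Now let $q\ge3$ and $E_x=\{|Z_1|\le1,\ K_3>x^3\}$. We show that $\E[Z_2\mid E_x]\to\infty$ as $x\to\infty$. Since $\E[Z_2\mid Z_1]$ is bounded on $E_x$, this implies $\E[Z_2\mid K_1,K_3]\ne\E[Z_2\mid Z_1]$, which proves strictness.

For a Hermitian $g\in L^2(\mathbb R)$, we have $A_\infty g\in L^1+L^2$. So $\psi_g(s)=\int e^{isu}A_\infty(u)g(u)du$ is locally square integrable. Choose $g$ so that $\psi_g$ is smooth and supported in $(0,1)$, with $\int\psi_g=0$ and $\int\psi_g^3=2$. Shifting $W$ by $xg$ leaves $Z_1$ unchanged and turns $K_3$ into $2x^3+O_P(x^2)$. The Cameron--Martin formula and the Cauchy--Schwarz inequality then give $\PP(E_x)\ge e^{-C_0x^2}$ for some $C_0$ and all large $x$.

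The quadratic form of $f_2$ is $g\mapsto\int_0^1\psi_g^2$. If it vanishes at $g$, so does the contraction of $f_3$ with $g$, which is
\[
A_\infty(u_1)A_\infty(u_2)\int_0^1e^{is(u_1+u_2)}\psi_g(s)\,ds.
\]
Hence $Z_2=\sum_j\lambda_j(\xi_j^2-1)$ with $\lambda_j>0$ and i.i.d.\ standard normal $\xi_j$, and $Z_3$ is a function of these $\xi_j$. Since $\E e^{-z(\xi_j^2-1)}\le e^{z^2}$ for $z\ge0$, every subsum $\Sigma$ of this series satisfies
\begin{equation}\label{eq:left}
\PP(\Sigma<-t)\le e^{-t^2/C},\qquad t>0.
\end{equation}

Let $Z_3^N=\E[Z_3\mid\xi_1,\dots,\xi_N]$. An element $F$ of the third chaos satisfies $\PP(|F|>t\|F\|_2)\le\exp(-t^{2/3}/C)$ for $t\ge2$, with a universal $C$ \cite[Theorem 6.7]{Ja}. We can therefore fix $N$ so that
\[
\PP(|Z_3-Z_3^N|>x^3/4)\le e^{-2C_0x^2}\quad\text{for large }x.
\]
As $Z_3^N$ is a cubic polynomial, there is $\nu>0$ such that, for large $x$, $Z_3^N>x^3/4$ forces $\sum_{j\le N}\lambda_j(\xi_j^2-1)>2\nu x^2$. On $E_x\cap\{|Z_2|\le\nu x^2\}$ we have $Z_3>x^3/2$ for large $x$. Applying \eqref{eq:left} to $Z_2$ and to the subsum over $j>N$ gives
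\[
\PP(E_x,\ Z_2\le\nu x^2)\le e^{-2C_0x^2}+2e^{-\nu^2x^4/C}=o(\PP(E_x)).
\]
By \eqref{eq:left}, also $\E[|Z_2|;Z_2<-\nu x^2]=o(\PP(E_x))$. Therefore $\E[Z_2\mid E_x]\ge(1-o(1))\nu x^2$.
\end{proof}

\begin{remark}
A Gaussian law is determined by its first two moments, so one might expect the shape of the histograms to carry no information about $H$. Theorem~\ref{thm:regular} confirms this below $3/4$. Above $5/6$ it fails. The sample skewness then helps to predict the Rosenblatt error in the second moments, even after the sample mean has been used.
\end{remark}

\section{Consequences for the KS/GL--KS method}\label{sec:cons}

\subsection{Filter order and efficiency}

\begin{corollary}[Least filter order]
Fix $a<b$ and a mesh $\delta_n=n^{-o(1)}$ with $\delta_n\le1/\log n$. The local minimax risk at rate $\sqrt n$ is finite for every $\theta_0$ if and only if $\alpha\ge1/4$.
\end{corollary}

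\begin{proof}
If $\alpha\ge1/4$, Theorem~\ref{thm:regular} covers every $H_0\in(0,1)$. If $\alpha<1/4$, some $H_0$ gives a non-exceptional $H^*>3/4$. There, for large $M$, Theorem~\ref{thm:strong} and Proposition~\ref{prop:const} give a minimax mean squared error of order $\eps^4\gg1/n$ on the neighbourhood of radius $M\eps^2$.

To pass to neighbourhoods of radius $O(n^{-1/2})$, take $h_n=M/(\sqrt n\eps^2)\to0$. Steps 1--3 apply to this sequence with $Q^0$ as the limit, since their bounds are uniform for bounded $h$ and $Q_n^{h_n}\to Q^0$. They give $\TV(T^{h_n},T^0)\to0$, whereas $\sqrt n(H_{h_n}-H_0)\to\beta M$. So the larger of the two normalized risks is asymptotically at least $\beta^2M^2/4$, and $M$ is arbitrary.
\end{proof}

\begin{remark}[Comparison with the KS estimator]
The estimators of \cite{A1,A2} use exact empirical distribution functions. Our lower bounds cover any version of them computed from the counts $T_n$. Their known limit laws can also be compared directly with the risks that we attain. Let $\alpha=0$.

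For $1/2<H<4/5$, $H\ne3/4$, the KS rate $n^{(2-H)/3}$ of \cite[Proposition 4.10]{A2} is strictly slower than the optimal histogram rate $\min\{\sqrt n,n^{2-2H}\}$.

For non-exceptional $H>4/5$, the same proposition gives the limit $\beta Z_2$ in our normalization. The rate is then optimal, and the efficiency is $\mathcal V(H)/\Var Z_2$. By Proposition~\ref{prop:const}, it is below $0.48$ throughout this range, below $0.21$ at $H=0.85$, and below $0.044$ at $H=0.92$.

At $H=1/2$ and $a=1$, Theorem~\ref{thm:regular} gives $V_1=(b-1)(2b-1)/(6b\log^2b)$. For the scale $b=20$ used in \cite{A1}, this is about $0.69$. The simulated KS standard deviation $0.0170$ reported there for $5000$ observations corresponds to a normalized variance of about $1.44$.
\end{remark}

\subsection{The role of the mesh and of the number of scales}

\begin{proposition}\label{prop:examples}
Let $\alpha=0$ and $H_0\in(1/2,1)$. In each of the following cases there is an estimator, not depending on $\theta_0$, with error $O_P(n^{-1/2})$ uniformly for $\theta$ near $\theta_0$.
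\begin{enumerate}
\item[(a)] The histograms at the three scales $1,2,4$ are observed, with $\delta_n\le1/\log n$.
\item[(b)] The histograms at the two scales $1,b$ are observed, with $\delta_n=o(n^{-b-1})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The second bound of Lemma~\ref{lem:cov} with $k=2$, together with Lemma~\ref{lem:shep}, gives $\widehat m_2^{(p)}-\widehat m_2^{(2p)}=v_p-v_{2p}+O_P(n^{-1/2})$ for $p=1,2$. Hence
\[
\frac{\widehat m_2^{(2)}-\widehat m_2^{(4)}}{\widehat m_2^{(1)}-\widehat m_2^{(2)}}=2^{2H-2}+O_P(n^{-1/2}).
\]
Up to rounding and boundary terms, this is the second-difference statistic of \cite{IL}.

(b) The spectral density of $X^{(1)}$ is bounded below. So every nonzero integer combination of its terms has variance bounded below. Round all observations to the midpoints of their cells. Since $n^2\delta_n\to0$, the rounded unit-scale values are distinct with probability tending to one.

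Call a set of $b$ unit-scale values \emph{matched} if their average is within $\delta_n$ of some scale-$b$ value. Every window of $b$ consecutive increments is matched. Any other match forces one of at most $n^{b+1}$ nonzero integer combinations to lie in $[-2b\delta_n,2b\delta_n]$. This has probability $O(n^{b+1}\delta_n)\to0$. So, with probability tending to one, the matched sets are exactly the windows.

Two windows are adjacent exactly when they share $b-1$ values. This orders the windows up to reversal. For $n\ge2b$, the set differences of adjacent windows then order all the increments. Now compute the log-ratio estimator with $\alpha=1$ and scales $1,2$ from all available terms of the recovered sequence. It is invariant under reversal. Rounding changes it by $O_P(\delta_n)$, and its error is $O_P(n^{-1/2})$ by Lemma~\ref{lem:cov}.
\end{proof}

\section{Conclusion}\label{sec:concl}

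For two histograms with mesh satisfying \eqref{eq:mesh}, the threshold for root-$n$ estimation of the Hurst exponent is $H-\alpha=3/4$. Below it, second moments achieve the minimax risk. Above it, at non-exceptional values, a change in $(H,\sigma)$ can imitate the Rosenblatt fluctuation at both scales at once. The best an estimator can do is to predict that fluctuation from the other sample cumulants.

We have not treated the values $H-\alpha=1-1/(2k)$, $k\ge2$, or the truncated filter of non-integer order. The exponent $\eta$ given by the proof is small, and the risk for meshes between $n^{-\eta}$ and the range of Proposition~\ref{prop:examples}(b) remains open.

\begin{thebibliography}{99}
\small
\bibitem{ABP} D.E. Alexandrova, V.I. Bogachev and A.Yu. Pilipenko. On the convergence in variation for the images of measures under differentiable mappings. \emph{C. R. Acad. Sci. Paris S\'er. I} 328 (1999), 1055--1060.
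\bibitem{A1} D. Angelini. (In)Efficient market states and rough volatility detected via Gr\"unwald--Letnikov fractional derivative. arXiv:2606.27932, version of June 2026.
\bibitem{A2} D. Angelini. Distribution-based inference on self-similarity under long-range dependence via Gr\"unwald--Letnikov filtering. arXiv:2606.27932, revised version.
\bibitem{AB} D. Angelini and S. Bianchi. Kolmogorov--Smirnov estimation of self-similarity in long-range dependent fractional processes. \emph{Physica D} 476 (2025), 134697.
\bibitem{Bi} S. Bianchi. A new distribution-based test of self-similarity. \emph{Fractals} 12 (2004), 331--346.
\bibitem{Co} J.-F. Coeurjolly. Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths. \emph{Stat. Inference Stoch. Process.} 4 (2001), 199--227.
\bibitem{Da} R. Dahlhaus. Efficient parameter estimation for self-similar processes. \emph{Ann. Statist.} 17 (1989), 1749--1766.
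\bibitem{DLS} Yu.A. Davydov, M.A. Lifshits and N.V. Smorodina. \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society, 1998.
\bibitem{DT} H. Dehling and M.S. Taqqu. The empirical process of some long-range dependent sequences with an application to U-statistics. \emph{Ann. Statist.} 17 (1989), 1767--1783.
\bibitem{DM} R.L. Dobrushin and P. Major. Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. verw. Gebiete} 50 (1979), 27--52.
\bibitem{GL} R.D. Gill and B.Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.
\bibitem{GS} M.A. Girshick and L.J. Savage. Bayes and minimax estimates for quadratic loss functions. \emph{Proc. Second Berkeley Symp.} (1951), 53--73.
\bibitem{HH} H.-C. Ho and T. Hsing. On the asymptotic expansion of the empirical process of long-memory moving averages. \emph{Ann. Statist.} 24 (1996), 992--1024.
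\bibitem{Ho} J.R.M. Hosking. Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. \emph{J. Econometrics} 73 (1996), 261--284.
\bibitem{IL} J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 407--436.
\bibitem{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LL} C. L\'evy-Leduc, H. Boistard, E. Moulines, M.S. Taqqu and V.A. Reisen. Robust estimation of the scale and of the autocovariance function of Gaussian short- and long-range dependent processes. \emph{J. Time Series Anal.} 32 (2011), 135--156.
\bibitem{MR} L. Mattner and B. Roos. A shorter proof of Kanter's Bessel function concentration bound. \emph{Probab. Theory Related Fields} 139 (2007), 191--205.
\bibitem{NP} I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.} 123 (2013), 651--674.
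\bibitem{RR} A. R\"ollin and N. Ross. Local limit theorems via Landau--Kolmogorov inequalities. \emph{Bernoulli} 21 (2015), 851--880.
\bibitem{St} C. Stein. Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp.} 1 (1956), 187--195.
\bibitem{Ta} M.S. Taqqu. Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. verw. Gebiete} 50 (1979), 53--83.
\end{thebibliography}

\appendix
\section{Proofs of the preliminary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $r_{pp'}(t)=\Cov(X_t^{(p)},X_0'^{(p')})=\int e^{it\lambda}g_{pp'}(\lambda)d\lambda$. For parameters near $\theta_0$, we have $|g_{pp'}^{(j)}(\lambda)|\le C|\lambda|^{\gamma-1-j}$ near zero, for $j\le2$. The ratio $A_{b,\theta}/A_{a,\theta}$ does not depend on $\theta$, is smooth near zero, and equals $1$ there. So $g_{pp'}-g_{aa}$ satisfies the same bounds with an extra factor $|\lambda|$. Away from zero on the circle, these functions have absolutely continuous first derivatives, and their second derivatives are bounded in $L^1$. This holds because it holds for $(1-e^{-ip\lambda})^{1+\alpha}$.

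Split the Fourier integral with a smooth cutoff at $|\lambda|\asymp1/|t|$. Bound the inner part directly, and integrate the outer part by parts twice. This gives
\[
|r_{pp'}(t)|\le C\langle t\rangle^{-\gamma},\qquad|r_{pp'}(t)-r_{aa}(t)|\le C\langle t\rangle^{-1-\gamma}.
\]
The second claim follows, since the covariance in question is $k!\,(r_{bb}^k-r_{ba}^k-r_{ab}^k+r_{aa}^k)(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shep}]
Write $\delta=\delta_n$. The addition formula for Bernoulli polynomials gives
\[
F(x):=\delta^k\mathsf b_k(\lceil x/\delta\rceil)-x^k=\sum_{j=1}^k\binom kj\delta^jx^{k-j}\,\mathsf b_j(\lceil x/\delta\rceil-x/\delta).
\]
The last factors are bounded, $\delta$-periodic and of mean zero. Hence $\|F(X_t^{(p)})\|_2=O(\delta)$. Expand these factors in Fourier series. The Fourier transform of a polynomial times a Gaussian density has Gaussian decay. So the Hermite coefficients of $F$ of order at most $q$ are $O(e^{-1/(C\delta^2)})=O(1/n)$. By \eqref{eq:rank} and Lemma~\ref{lem:cov}, the average over $t$ of the remaining part has $L^2$ norm $O(\delta n^{-1/2})$.
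\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nclt}]
The normalized sum is the multiple integral of
\[
\frac1n\sum_{t=1}^ne^{it(u_1+\dots+u_k)/n}\prod_{j=1}^k\frac{A_{p,\theta_n}(u_j/n)}{\eps\sqrt n}\ind_{\{|u_j|\le\pi n\}}.
\]
Let $d_n=1+\alpha-H_n$. Since $n^{d_n-d}\to1$, this kernel converges almost everywhere to $f_k$. It therefore suffices to prove convergence of the $L^2$ norms.

On $[0,\pi]$ we have $|A_{p,\theta_n}|^2=\lambda^{2d_n-1}G_n(\lambda)$, with $G_n$ bounded in $C^1$ and $G_n(0)=\sigma_n^2C_{H_n}$. Separate the constant $G_n(0)$ and integrate the rest by parts. Uniformly in $n$, for $t\ge1$, this gives
\[
r_{pp}(t)=2G_n(0)\Gamma(2d_n)\cos(\pi d_n)\,t^{-2d_n}+O(1/t).
\]
Since $2C_{H^*}\Gamma(2d)\cos(\pi d)=H^*(2H^*-1)$, it follows that
\[
\eps^{-2}r_{pp}(\lfloor ns\rfloor)\to H^*(2H^*-1)s^{-2d},\qquad0<s\le1.
\]
The left side is bounded in modulus by $Cs^{-2d}$, and $2kd<1$. By dominated convergence, the second moment $k!\,n^{-2}\sum_{s,t}(\eps^{-2}r_{pp}(s-t))^k$ tends to \eqref{eq:varZ}.
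\end{proof}

\end{document}
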